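\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\fr}{\operatorname{free}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The exact worst-case efficiency of maximin designs for discriminating between several pairs of submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a study in which one continuous design must serve an arbitrary list of comparisons between submodels of a regression model. Submodels are obtained by fixing parameters, and a non-linear model is linearized at one nominal value. Each comparison is judged by its $T$-efficiency against the least favourable alternative, which is the $D_1$-efficiency when one parameter is tested. For every list, we determine exactly which vectors of efficiencies can be attained whatever the regression functions and the design space are. The comparisons are faces of a cube, and the best guarantee for the smallest efficiency is $1/\rho$, where $\rho$ is the least total dimension of a collection of faces that covers them. Unequal targets are governed by the corresponding matroid. The guarantees are attained by mixtures of $D_s$-optimal designs. We prove that no other design does better in the worst case, even among dose-response models built from sums of exponentials. The proof rests on a zero--one law: regression residuals that are linearly independent for one covariance matrix are nearly uncorrelated for another.
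\end{abstract}

\section{Introduction}

This paper asks how much efficiency is lost when a single experiment has to answer several questions about the form of a regression model. An investigator who is unsure of the model typically lists some pairs of rival submodels. Each pair has its own optimal design, but only one design can be run. The usual compromise maximizes the smallest of the efficiencies. We want to know what this compromise is certain to deliver, given only the list of pairs. We work with continuous, non-sequential designs and uncorrelated homoscedastic errors, and our results for non-linear models are local.

The $T$-criterion was introduced by Atkinson and Fedorov for two models \cite{AF1} and for several models \cite{AF2}. Braess and Dette \cite{BD} characterized and computed $T$-optimal designs for several comparisons. Dette and R\"oder \cite{DR} and Dette and Franke \cite{DF} solved multi-objective discrimination problems for polynomial regression, and Pukelsheim and Rosenberger \cite{PR} examined mixtures of optimal designs. Recently, Harman \cite{Harman} gave a theory and an algorithm for several overlapping systems of parameters. All of this work optimizes the design for given regression functions. Guarantees valid for all regression functions go back to Kiefer \cite{Kiefer} and Atwood \cite{Atwood}. The closest result known to us is Theorem 3.3 of Dette, Melas and Shpilev \cite{DMS}: for one pair of nested linear models that differ by $s$ parameters, some design has $T$-efficiency at least $1/s$ against all alternatives.

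Our starting point is the work of Dette, Pepelyshev, Shpilev and Wong \cite{DPSW} on the dose-response models used in toxicology \cite{Slob}. They computed maximin designs for four comparisons, and found smallest efficiencies between $0.68$ and $0.73$ at five nominal values. Splitting the sample among the four optimal designs would promise only $0.25$. They also raised the case of rival models that differ by more than one parameter. One would like to know how much of their gain is due to the particular curves, and how much is forced by the way the models are nested.

We determine the part forced by the nesting, for every list of comparisons between submodels obtained by fixing parameters. The comparisons may overlap, and may involve any number of parameters. The worst-case maximin efficiency is $1/\rho$ for a covering number $\rho$ of the list. More generally, Theorem~\ref{main} describes all vectors of efficiencies that can be guaranteed. Designs with these guarantees are easy to obtain from the bound $1/s$. The main contribution is the converse, which shows that there is no further way of sharing information between comparisons that works in all experiments. It requires a hard experiment for every list, and we construct one by making regression functions nearly collinear in a suitable order.

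In Section~\ref{s2}, we define the efficiencies, represent comparisons as faces of a cube and state the structural results. Section~\ref{s3} contains the main theorem and examples. In Section~\ref{s4}, we turn to $D_s$-efficiencies and parameter estimation. Section~\ref{s5} concludes, and the proofs are in the Appendix.

\section{A class of submodels and their comparisons}\label{s2}

An \emph{experiment} consists of a compact design space $\mathcal X$ and continuous, linearly independent functions $f_1,\dots,f_m$ on it. A \emph{design} $\xi$ is a probability measure on $\mathcal X$ with finite support. A \emph{submodel} is a set $S\subseteq\{1,\dots,m\}$, with mean space $V_S=\operatorname{span}\{f_i:i\in S\}$ and information matrix
\[
M_S(\xi)=\int f_Sf_S^T\dd\xi,\qquad f_S=(f_i)_{i\in S}.
\]
In a non-linear model, the $f_i$ are the partial derivatives of the mean at a nominal value. The submodel $S$ fixes the parameters outside $S$ at that value.

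\subsection{Efficiencies for one comparison}

A \emph{comparison} $F$ is a pair of submodels $S\subsetneq L$. Its \emph{dimension} is $s=|L\setminus S|$. For $g\in V_L$, put
\[
\Delta_S(\xi,g)=\min_{h\in V_S}\int(g-h)^2\dd\xi,\qquad R_S(g)=\sup_\eta\Delta_S(\eta,g).
\]
In a linear model, $\Delta_S(\xi,g)$ is proportional to the non-centrality parameter of the test of $S$ when the true mean is $g$. Following \cite{DMS}, the efficiency of $\xi$ for $F$ is
\begin{equation}\label{eff}
\eff_F(\xi)=\inf_{g\in V_L\setminus V_S}\frac{\Delta_S(\xi,g)}{R_S(g)}.
\end{equation}
Testing $S$ against a non-nested model $S'\not\subseteq S$ is covered by taking $L=S\cup S'$, because $\Delta_S(\xi,g)$ depends on $g$ only modulo $V_S$.

Let $C_F(\xi)$ be the matrix of the quadratic form $\theta\mapsto\Delta_S(\xi,\theta^Tf_{L\setminus S})$. It is the information matrix for the parameters in $L\setminus S$ in the model $L$. We have $\eff_F(\xi)\ge e$ if and only if $C_F(\xi)\ge e\,C_F(\eta)$ in the Loewner order for all designs $\eta$. The $D_s$-efficiency is
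\[
\eff^D_F(\xi)=\left(\frac{\det C_F(\xi)}{\sup_\eta\det C_F(\eta)}\right)^{1/s}.
\]
It does not depend on the basis of $V_L/V_S$ in which $C_F$ is written. For $s=1$, both efficiencies equal the $D_1$-efficiency used in \cite{DPSW}.

We identify submodels with the vertices of the cube $\{0,1\}^m$, and the comparison $F$ with the face
\[
[S,L]=\{R:S\subseteq R\subseteq L\}.
\]
The coordinates in $\fr(F)=L\setminus S$ are \emph{free} on $F$, and the others are constant on $F$. A comparison of dimension one is an \emph{edge}.

\begin{lemma}\label{l1}
In every experiment, $\eff_F$ and $\eff^D_F$ are concave functions of the design. If $F'\subseteq F$ are comparisons, then $\eff_{F'}(\xi)\ge\eff_F(\xi)$ for every design $\xi$.
\end{lemma}

\begin{lemma}\label{l2}
For every experiment and every face $G$ of dimension $d\ge1$, there is a design $\xi_G$ such that all comparisons $F\subseteq G$ satisfy
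\[
\eff_F(\xi_G)\ge\frac1d,\qquad \eff^D_F(\xi_G)\ge\frac{\dim F}{d}.
\]
\end{lemma}

Taking $F=G$ shows that $\xi_G$ is $D_s$-optimal for $G$. Lemma~\ref{l2} is essentially known \cite{Atwood,DMS}, being a consequence of the equivalence theorem \cite{Kiefer,KS}. We include a proof that covers singular designs.

\subsection{The covering number of a list of comparisons}

Consider a list of comparisons $F_j=[S_j,L_j]$ of dimensions $s_j$, $j=1,\dots,r$. For non-empty $I\subseteq\{1,\dots,r\}$, the \emph{hull} of $I$ is the smallest face containing all $F_j$, $j\in I$. Its set of free coordinates is $\fr(I)$, where
\[
\fr(I)=\bigcup_{j\in I}L_j\setminus\bigcap_{j\in I}S_j.
\]
We put $s(I)=\sum_{j\in I}s_j$, and call the list \emph{independent} if
\begin{equation}\label{count}
s(I)\le|\fr(I)|\qquad\text{for all non-empty }I.
\end{equation}
Thus a list of edges is independent when no face of dimension $d$ contains more than $d$ of its members. The \emph{covering number} of $I$ is
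\[
\rho(I)=\min\Big\{\sum_{G\in\mathcal G}\dim G:\ \mathcal G\text{ is a set of faces, and each }F_j,\ j\in I,\text{ lies in some }G\in\mathcal G\Big\}.
\]

\begin{lemma}\label{l3}
For each $j\in I$, choose a path of $s_j$ edges from $S_j$ to $L_j$. Every maximal independent sublist of the list of all these edges has exactly $\rho(I)$ members.
\end{lemma}

This is an instance of Edmonds' construction of matroids from submodular functions \cite{Edmonds}, with $\rho$ as a Dilworth truncation \cite{Lovasz77}.

Independence is easy to test. Suppose that the edges $[S_l,L_l]$ are independent. By Hall's theorem \cite{Hall}, they remain so after adding an edge $[S,L]$ if and only if the sets
\[
(L_l\setminus L)\cup(S\setminus S_l)
\]
have distinct representatives. Hence $\rho$ can be computed greedily, with one bipartite matching problem for each edge.

\subsection{Independent comparisons}

Independent comparisons need not concern different parameters. For instance, $[\emptyset,\{1\}]$ and $[\{2\},\{1,2\}]$ are independent, although both test the first parameter. If $f_2$ is very close to $f_1$, however, the second comparison is in effect a test of $f_2-f_1$. This function may be large only where $f_1$ is small, and then the two tests need different observations. We show that this can be arranged simultaneously for any independent list.

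For $i\ne k$, the \emph{compression} $\kappa_{ik}$ acts on submodels by
\[
\kappa_{ik}R=\begin{cases}(R\setminus\{i\})\cup\{k\},& i\in R,\ k\notin R,\\ R,&\text{otherwise.}\end{cases}
\]
It preserves inclusion and cardinality, and we put $\kappa_{ik}[S,L]=[\kappa_{ik}S,\kappa_{ik}L]$. The compression is \emph{admissible} for a face if $i$ and $k$ are not both free on that face. Compressions are the shifts of extremal set theory \cite{EKR}. Their interpretation below, as limits of linear substitutions, is in the spirit of algebraic shifting \cite{Kalai}.

\begin{theorem}\label{t1}
Every independent list of comparisons can be transformed into a list with pairwise disjoint sets of free coordinates by finitely many compressions. Each compression can be chosen admissible for all faces of the list to which it is applied.
\end{theorem}

For a basis $z=(z_1,\dots,z_m)$ of $\mathbb R^m$, let $Z_R=\operatorname{span}\{z_i:i\in R\}$. Let $Q_j(z)$ be the orthogonal complement of $Z_{S_j}$ in $Z_{L_j}$, and let $P_j(z)$ be the orthogonal projection onto $Q_j(z)$. We write $\|\cdot\|$ for the spectral norm.

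\begin{theorem}\label{t2}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The list $F_1,\dots,F_r$ is independent.
\item[(ii)] For some basis $z$, the sum of the spaces $Q_j(z)$ is direct.
\item[(iii)] For every $\varepsilon>0$, there is a basis $z$ with $\|\sum_jP_j(z)\|\le1+\varepsilon$.
\end{enumerate}
\end{theorem}

For edges, this is a statement about random variables $X_1,\dots,X_m$ with a positive definite covariance matrix. Take the residuals of $X_{i_j}$ after linear regression on $(X_i)_{i\in S_j}$, where $L_j=S_j\cup\{i_j\}$. The supremum, over all such covariance matrices, of the determinant of their correlation matrix is $1$ if \eqref{count} holds, and $0$ otherwise. The equivalence of (i) and (ii) resembles Laman's theorem \cite{Laman}, in that an obvious count decides a generic rank. For design purposes, we need the stronger property (iii).

We call an experiment \emph{exponential} if $\mathcal X$ is a dose interval $[0,T]$ and each $f_i$ is a finite linear combination of $1,e^{-t},e^{-2t},\dots$.

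\begin{theorem}\label{t3}
Let $F_1,\dots,F_r$ be independent, and let $\varepsilon>0$ and $T>0$. There is an exponential experiment on $[0,T]$ in which every design satisfies
\begin{equation}\label{hard}
\sum_{j=1}^r\eff^D_{F_j}(\xi)\le1+\varepsilon.
\end{equation}
The experiment can be chosen so that \eqref{hard} also holds after an intercept is added to every submodel.
\end{theorem}

\section{Maximin optimal discriminating designs}\label{s3}

Fix an arbitrary list $F_1,\dots,F_r$ and a non-zero vector $e=(e_1,\dots,e_r)$ of non-negative targets. We say that $e$ is \emph{guaranteed} if every experiment has a design with $\eff_{F_j}(\xi)\ge e_j$ for all $j$. Number the comparisons so that $e_1\ge\dots\ge e_r$, put $e_{r+1}=0$ and $J_k=\{1,\dots,k\}$, and define
\begin{equation}\label{Lambda}
\Lambda(e)=\sum_{k=1}^r(e_k-e_{k+1})\,\rho(J_k)=\int_0^\infty\rho(\{j:e_j>u\})\dd u,
\end{equation}
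where $\rho(\emptyset)=0$. This is the Lov\'asz extension of $\rho$ \cite{Lovasz83}. Let $\mathcal G_k$ be a cover of $J_k$ that attains $\rho(J_k)$ and contains no face of dimension zero. With the designs of Lemma~\ref{l2}, define
\begin{equation}\label{mix}
\xi_e=\frac1{\Lambda(e)}\sum_{k=1}^r(e_k-e_{k+1})\sum_{G\in\mathcal G_k}(\dim G)\,\xi_G.
\end{equation}
The mixing proportions depend only on the list and the targets.

\begin{theorem}\label{main}
Let $F_1,\dots,F_r$ be any comparisons, and let $e\ne0$ be non-negative.
\begin{enumerate}
\item[(a)] In every experiment, $\eff_{F_j}(\xi_e)\ge e_j/\Lambda(e)$ for all $j$.
\item[(b)] For every $\varepsilon>0$, there is an experiment in which every design satisfies
\[
\min_{j:\,e_j>0}\frac{\eff_{F_j}(\xi)}{e_j}\le\frac{1+\varepsilon}{\Lambda(e)}.
\]
It can be chosen exponential, with or without an additional intercept in every submodel.
\end{enumerate}
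Consequently, $e$ is guaranteed if and only if $\Lambda(e)\le1$. In particular, with $\rho=\rho(\{1,\dots,r\})$,
\begin{equation}\label{value}
\inf_{\text{experiments}}\ \sup_\xi\ \min_j\ \eff_{F_j}(\xi)=\frac1\rho.
\end{equation}
\end{theorem}

Thus the worst-case maximin efficiency is always the reciprocal of an integer. For $r$ tests of single parameters, it equals the value $1/r$ promised by splitting the sample exactly when the list is independent. Otherwise, it is at least $1/(r-1)$.

Two faces that share a vertex can be replaced by their hull without increasing the total dimension. An optimal cover may therefore be taken to consist of disjoint faces. It follows that $\rho$ is the dimension of the hull of the whole list whenever the union of the $F_j$ is connected.

Table~\ref{tab} gives some examples. In the first two rows the list is connected, and in the next two it is independent. In the fifth row, an increasing chain of $p+1$ adjustment sets gives an independent sublist. In the last row, each group of four comparisons lies in one face of a disjoint cover.

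\begin{table}[ht]
\centering
\caption{Covering numbers of some lists of comparisons ($p\ge2$). The worst-case maximin efficiency is $1/\rho$.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
List & $r$ & Dimension of hull & $\rho$\\
\hline
Successive tests in a chain, one parameter at a time & $p$ & $p$ & $p$\\
The four comparisons of \cite{DPSW} & $4$ & $2$ & $2$\\
One effect, without and with a block of $p$ covariates & $2$ & $p+1$ & $2$\\
One effect, adjusted for each of $p$ covariates in turn & $p$ & $p+1$ & $p$\\
One effect, adjusted for each subset of $p$ covariates & $2^p$ & $p+1$ & $p+1$\\
The four comparisons, without and with $p$ covariates & $8$ & $p+2$ & $4$\\
\hline
\end{tabular}
\end{table}

The table shows that neither the number of tests nor the number of tested parameters determines the loss. Testing one effect under $p$ adjustments can be as costly as running $p$ unrelated experiments, while testing it under all $2^p$ adjustments costs hardly more. In the last row with $p=10$, splitting the sample promises $1/8$ and Lemma~\ref{l2} applied to the hull promises $1/12$. The correct value is $1/4$.

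Now consider the mean function $a(c-(c-1)e^{-bt^d})$ on $[0,T]$. As in \cite{DPSW}, take nominal values $a,b>0$, $c=0$ and $d=1$. Up to non-zero factors, the partial derivatives with respect to $a,b,c,d$ are
\[
e^{-bt},\qquad te^{-bt},\qquad 1-e^{-bt},\qquad t\ln(t)e^{-bt}.
\]
The four comparisons are the edges of the square
\[
\begin{array}{ccc}
\{a,b,d\}&\subset&\{a,b,c,d\}\\
\cup&&\cup\\
\{a,b\}&\subset&\{a,b,c\}.
\end{array}
\]
Here $\Lambda(e)$ is the sum of the two largest targets. So the maximin designs of \cite{DPSW} have all four efficiencies at least $1/2$, for every $a$, $b$ and $T$. No larger constant follows from the diagram of models. The excess of the computed values over $1/2$ is due to the particular regression functions.

\section{Efficiencies for estimating parameters under model uncertainty}\label{s4}

Estimation problems can be included in the list. Estimating the parameter $i$ in the model $L$ corresponds to the edge $[L\setminus\{i\},L]$. The face $[\emptyset,L]$ asks that $M_L(\xi)\ge e\,M_L(\eta)$ for all $\eta$, which gives efficiency at least $e$ for the $A$-, $D$-, $E$- and all $c$-criteria in that model. Theorem~\ref{main} therefore also describes the worst-case trade-off between these goals and discrimination.

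As an example, take the twelve individual coefficients of the four models in the square above, whose efficiencies are reported in Table 4 of \cite{DPSW}. Four of the twelve edges are the discrimination problems. The other eight concern $a$ and $b$. The whole list has covering number $4$, because the four edges at the full model are independent. Give the first group the target $\delta$ and the second the target $\alpha\le\delta$. Then $\Lambda=2(\delta-\alpha)+4\alpha$, so these targets are guaranteed if and only if
\[
\alpha+\delta\le\tfrac12.
\]

When rival models differ by several parameters, it is suggested in \cite{DPSW} that one use the $D_s$-criterion. The next result identifies the lists for which this criterion permits any guaranteed gain over splitting the sample. Guaranteed vectors of $D_s$-efficiencies are defined as in Section~\ref{s3}, with $\eff^D$ in place of $\eff$.

\begin{theorem}\label{t4}
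If the list $F_1,\dots,F_r$ is independent, then a non-negative vector $e$ of $D_s$-efficiencies is guaranteed if and only if $\sum_je_j\le1$. If the list is not independent, then some vector of $D_s$-efficiencies with $\sum_je_j>1$ is guaranteed.
\end{theorem}

\section{Conclusions}\label{s5}

For comparisons between submodels obtained by fixing parameters, the efficiencies \eqref{eff} that one design can guarantee are determined by a covering problem in the cube. The answer can be computed before the regression functions are chosen, and it is attained by an explicit mixture of $D_s$-optimal designs. This gives an investigator a way to see what an additional comparison may cost, and gives a lower bound against which a numerically computed maximin design can be checked.

These are worst-case results. In a particular experiment, the maximin design can be considerably better than the bound, as the toxicology models show. Our hard experiments may involve nearly collinear regression functions, and we do not claim that the infimum in \eqref{value} is attained. For non-linear models, all comparisons must be linearized at the same nominal value.

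Two questions remain open. Theorem~\ref{t4} does not give the full set of guaranteed $D_s$-efficiencies for dependent lists. Also, the mixture construction applies to arbitrary pairs of nested linear subspaces, with sums and intersections in place of unions and intersections of parameter sets. We have proved its optimality only when the subspaces are spanned by subsets of one basis.

\appendix
\section*{Appendix: Proofs of the lemmas and theorems}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{l1}}

The function $\Delta_S(\cdot,g)$ is a minimum of linear functions of the design, so it is concave. Hence $\eff_F$ is concave and $C_F$ is concave in the Loewner order. The concavity of $\eff_F^D$ follows from Minkowski's determinant inequality.

Let $F'=[S',L']\subseteq F=[S,L]$ and $g\in V_{L'}\setminus V_{S'}$. Choose $h\in V_{S'}$ attaining $\Delta_{S'}(\xi,g)$. Then $g-h\in V_L\setminus V_S$. Since $V_S\subseteq V_{S'}$,
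\[
\Delta_{S'}(\xi,g)=\int(g-h)^2\dd\xi\ge\Delta_S(\xi,g-h)\ge\eff_F(\xi)R_S(g-h)\ge\eff_F(\xi)R_{S'}(g).
\]
This proves the second assertion. \qed

\subsection{Proof of Lemma \ref{l2}}

Let $G=[S,L]$ and $0<\varepsilon<1$. Among designs with non-singular $M_L$, maximize
\[
\log\det M_L-(1-\varepsilon)\log\det M_S=\varepsilon\log\det M_L+(1-\varepsilon)\log\det C_G,
\]
where $\det M_\emptyset=1$. The set of all information matrices is compact, $C_G$ is bounded, and the expression tends to $-\infty$ as $\det M_L\to0$. So a maximizer $\xi^\varepsilon$ exists.

Put $v_R(x)=f_R(x)^TM_R(\xi^\varepsilon)^{-1}f_R(x)\ge0$ for $R\subseteq L$. The derivative in the direction of the one-point design at $x$ is non-positive, so
\[
v_L(x)-(1-\varepsilon)v_S(x)\le|L|-(1-\varepsilon)|S|.
\]
Hence $v_L(x)-v_S(x)\le d+\varepsilon m$. The left-hand side is the sum of the squares of any $L^2(\xi^\varepsilon)$-orthonormal basis of the orthogonal complement $W$ of $V_S$ in $V_L$.

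Let $F=[S',L']\subseteq G$ have dimension $s$. Let $g=(g_1,\dots,g_s)^T$ be an orthonormal basis of the orthogonal complement of $V_{S'}$ in $V_{L'}$. This space lies in $W$, so $|g(x)|^2\le d+\varepsilon m$ for all $x$. In the basis $g$, we have $C_F(\xi^\varepsilon)=I_s$, and every design $\eta$ satisfies
\[
C_F(\eta)\le\int gg^T\dd\eta,\qquad \operatorname{tr}\int gg^T\dd\eta\le d+\varepsilon m.
\]
Therefore, in any basis,
\[
C_F(\eta)\le(d+\varepsilon m)\,C_F(\xi^\varepsilon),\qquad
\det C_F(\eta)\le\Big(\frac{d+\varepsilon m}{s}\Big)^s\det C_F(\xi^\varepsilon).
\]
Let $\varepsilon\to0$ along a sequence for which $M_L(\xi^\varepsilon)$ converges to some $M_L(\xi_G)$. The matrix $C_F(\xi)$ is the Loewner minimum, over matrices $K$, of
\[
\int(f_{L'\setminus S'}-Kf_{S'})(f_{L'\setminus S'}-Kf_{S'})^T\dd\xi.
\]
Thus $\theta^TC_F\theta$ and $\det C_F$ are upper semicontinuous functions of $M_L$, and both inequalities pass to the limit. \qed

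\subsection{Proof of Lemma \ref{l3}}

Let $\mathcal I$ be a maximal independent sublist, and let $n(G)$ be the number of its members contained in a face $G$. Then $n(G)\le\dim G$ for all faces $G$. Summing over an optimal cover gives $|\mathcal I|\le\rho(I)$.

Call $G$ \emph{full} if $n(G)=\dim G$. Suppose that two full faces $G,G'$ share a vertex, and let $H$ be their hull. The free coordinates of $H$ and of $G\cap G'$ are the union and the intersection of $\fr(G)$ and $\fr(G')$, respectively. So
\[
n(H)\ge n(G)+n(G')-n(G\cap G')\ge\dim G+\dim G'-\dim(G\cap G')=\dim H,
\]
and $H$ is full. Consequently, the maximal full faces are pairwise disjoint, and their dimensions add up to at most $|\mathcal I|$.

Each member of $\mathcal I$ is a full face. By maximality, every other edge of the chosen paths also lies in a full face. As a path is connected, all edges of the $j$th path lie in the same maximal full face. That face contains $S_j$ and $L_j$, and hence $F_j$. So the maximal full faces cover $I$, and $\rho(I)\le|\mathcal I|$. \qed

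\subsection{Proof of Theorem \ref{t1}}

We first record two properties of the compression $\kappa_{ik}$, which replaces the coordinates $(x_i,x_k)$ of a vertex by their minimum and maximum.

\smallskip\noindent
(P1) If $i$ or $k$ is constant on a face $G$, then $\kappa_{ik}$ agrees on $G$ with the identity or with the transposition of $i$ and $k$. Indeed, it is the identity if $x_k\equiv1$ or $x_i\equiv0$ on $G$, and the transposition if $x_k\equiv0$ or $x_i\equiv1$.

\smallskip\noindent
(P2) Let $X_I=\{S_j,L_j:j\in I\}$, so that $\fr(I)$ is the set of coordinates that are not constant on $X_I$. If $i$ or $k$ is constant on $X_I$, the compression does not change $|\fr(I)|$, by (P1). Otherwise, $|\fr(I)|$ decreases by the number of patterns, among $(x_i,x_k)=(0,0)$ and $(1,1)$, that do not occur in $X_I$. This is because the maximum is then non-constant exactly when $(0,0)$ occurs, and the minimum exactly when $(1,1)$ occurs.

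\smallskip
Write $\sigma(I)=|\fr(I)|-s(I)\ge0$. We use induction on $r$, for all $m$ at once. For fixed $r$ and $m$, we use induction on the non-negative integer
\[
\Psi=\sum_{j=1}^r\Big(\sum_{c\in S_j}c+\sum_{c\in L_j}c\Big).
\]
There is nothing to prove if the free sets are already pairwise disjoint. In particular, we may assume that $r\ge2$.

\medskip\noindent
\emph{Case 1: $\sigma(I)=0$ for some $I$ with $2\le|I|<r$.}
Let $G$ be the hull of $I$, so that $\dim G=s(I)$. Replace the faces $F_j$, $j\in I$, by the single face $G$. This changes neither the hull nor the total dimension of any sublist containing $I$, so the shorter list is independent. By induction, admissible compressions make its free sets disjoint. Let $G'$ be the image of $G$.

These compressions are also admissible for the faces $F_j$, $j\in I$, which lie inside $G$. By (P1), their composition acts on $G$ as a permutation of coordinates. The images of these faces therefore form an independent list in $G'$. Regard $G'$ as a cube with coordinate set $\fr(G')$, and apply the induction hypothesis to this list of $|I|<r$ faces. We obtain admissible compressions, involving only coordinates in $\fr(G')$, that turn its free sets into disjoint subsets of $\fr(G')$.

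All coordinates in $\fr(G')$ are constant on each of the remaining faces. So the new compressions are admissible for those faces and, by (P1), leave their free sets unchanged. All $r$ free sets are now disjoint.

\medskip\noindent
\emph{Case 2: $\sigma(I)\ge1$ whenever $2\le|I|<r$.}
Choose a coordinate $i$ for which the set $A=\{j:i\in\fr(F_j)\}$ has at least two elements. If $I$ is disjoint from $A$ and $i\in\fr(I)$, then $2\le|I|<r$, and so $\sigma(I)\ge1$. Call such a set $I$ \emph{critical} if $\sigma(I)=1$.

Let $I$ and $I'$ be critical sets with $I\cap I'\ne\emptyset$. Then $\fr(I\cup I')=\fr(I)\cup\fr(I')$. Moreover, $\fr(I)\cap\fr(I')$ contains $\fr(I\cap I')\cup\{i\}$, which has at least $s(I\cap I')+1$ elements. To see this, use $\sigma(I\cap I')\ge1$ if $i\in\fr(I\cap I')$, and $\sigma(I\cap I')\ge0$ if not. Hence
\[
\sigma(I\cup I')=\sigma(I)+\sigma(I')-\big(|\fr(I)\cap\fr(I')|-s(I\cap I')\big)\le1,
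\]
and $I\cup I'$ is critical. Thus the maximal critical sets are pairwise disjoint.

Define the \emph{parts} to be the maximal critical sets and the singletons $\{j\}$, $j\in A$. Let $I^*$ be their union. Every part $D$ has $i\in\fr(D)$. Also, $|\fr(D)|-1$ equals $s(D)$ for a critical part and $s(D)-1$ for a singleton. Therefore
\[
\Big|\bigcup_D\fr(D)\Big|\le1+s(I^*)-|A|<s(I^*)\le|\fr(I^*)|.
\]
So there is a coordinate $k\ne i$ that is constant on $X_D$ for every part $D$, but equals $0$ for one part and $1$ for another. Since $i$ takes both values on each $X_D$, all four patterns of $(x_i,x_k)$ occur in $X_{I^*}$.

Apply $\kappa_{ik}$ if $i>k$, and $\kappa_{ki}$ if $k>i$. Both $(1,0)$ and $(0,1)$ occur, so $\Psi$ strictly decreases. The compression is admissible, because $k$ is constant on every $F_j$ on which $i$ is free. It remains to check \eqref{count} for the new list. We use (P2), which is symmetric in $i$ and $k$.

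For a singleton, and for $I=\{1,\dots,r\}$, the number $|\fr(I)|$ does not change. For any other $I$, we have $\sigma(I)\ge1$. So \eqref{count} could fail only if $\sigma(I)=1$ and $|\fr(I)|$ decreased by two. In that case, $i,k\in\fr(I)$, and every vertex of $X_I$ would have the pattern $(1,0)$ or $(0,1)$. For $j\in A$, either $S_j$ has the pattern $(0,0)$ or $L_j$ has the pattern $(1,1)$. Thus $I$ would be disjoint from $A$, and hence critical. It would then lie in a part $D$, contradicting the fact that $k$ is constant on $X_D$.

The new list is therefore independent, and induction on $\Psi$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

(i)$\Rightarrow$(iii). Let $\Omega(F_1,\dots,F_r)=\inf_z\|\sum_jP_j(z)\|$. Given a basis $z$ and $\tau>0$, let $z^\tau$ be the basis obtained by replacing $z_i$ with $z_k+\tau z_i$. If $i\notin R$, or if $i,k\in R$, then $Z_R(z^\tau)=Z_R(z)$. If $i\in R$ and $k\notin R$, then the spanning vectors of $Z_R(z^\tau)$ converge, as $\tau\to0$, to a basis of $Z_{\kappa_{ik}R}(z)$. In all cases, the projection onto $Z_R(z^\tau)$ converges to the projection onto $Z_{\kappa_{ik}R}(z)$.

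Since $P_j$ is the difference of the projections onto $Z_{L_j}$ and $Z_{S_j}$, it follows that
\[
\Omega(F_1,\dots,F_r)\le\Omega(\kappa_{ik}F_1,\dots,\kappa_{ik}F_r).
\]
By Theorem~\ref{t1}, it is enough to bound $\Omega$ for a list with disjoint free sets. For such a list and an orthonormal basis $z$, the spaces $Q_j(z)$ are mutually orthogonal. So $\Omega\le1$.

(iii)$\Rightarrow$(ii). Choose an orthonormal basis in each $Q_j(z)$, giving $n=\sum_js_j$ vectors in all. Their Gram matrix has trace $n$ and the same non-zero eigenvalues as $\sum_jP_j(z)$. Its smallest eigenvalue is at least $1-(n-1)\varepsilon$, which is positive for small $\varepsilon$.

(ii)$\Rightarrow$(i). If $[S,L]$ is the hull of $I$, then all $Q_j(z)$ with $j\in I$ lie in the orthogonal complement of $Z_S$ in $Z_L$. This space has dimension $|\fr(I)|$. \qed

\subsection{Proof of Theorem \ref{t3}}

Choose $\varepsilon'>0$ with $(1+\varepsilon')^2\le1+\varepsilon$. By Theorem~\ref{t2}, there is a basis $z$ with $\|\sum_jP_j\|\le1+\varepsilon'$, where $P_j=P_j(z)$. Let $q_{j1},\dots,q_{js_j}$ be an orthonormal basis of $Q_j(z)$. Let $\mathcal P$ be the finite set consisting of $0$, the standard unit vectors and all vectors $\pm q_{jl}$.

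Take a continuous curve from $[0,T]$ into the closed unit ball of $\mathbb R^m$ that passes through each $p\in\mathcal P$ at some dose $t_p$. Approximate it uniformly by a polynomial in $e^{-t}$, and then subtract the Lagrange interpolant, in the variable $e^{-t}$, of the errors at the doses $t_p$. If the first approximation is close enough, we obtain a vector $u(t)$ of polynomials in $e^{-t}$ such that
\[
u(t_p)=p\quad(p\in\mathcal P),\qquad |u(t)|^2\le1+\varepsilon'\quad(0\le t\le T).
\]
Put $f_i(t)=z_i^Tu(t)$. The set $\mathcal P$ affinely spans $\mathbb R^m$, so $1,f_1,\dots,f_m$ are linearly independent. The rest of the argument applies both with and without an intercept in the submodels.

Write $C_{F_j}$ in the basis $g_j=(q_{j1}^Tu,\dots,q_{js_j}^Tu)^T$ of $V_{L_j}/V_{S_j}$. Let $\eta_j$ be the uniform design on the $2s_j$ doses $t_p$ with $p=\pm q_{jl}$. All $f_i$ with $i\in S_j$ vanish on its support, and $\int g_j\dd\eta_j=0$. Hence
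\[
C_{F_j}(\eta_j)=\int g_jg_j^T\dd\eta_j=\frac1{s_j}I_{s_j}.
\]
For any design $\xi$, we have $C_{F_j}(\xi)\le\int g_jg_j^T\dd\xi$. The arithmetic--geometric mean inequality now gives
\[
\eff^D_{F_j}(\xi)\le s_j\Big(\det\int g_jg_j^T\dd\xi\Big)^{1/s_j}\le\int|g_j|^2\dd\xi=\int u^TP_ju\dd\xi.
\]
The sum of the right-hand sides over $j$ is at most $(1+\varepsilon')^2$. \qed

\subsection{Proof of Theorem \ref{main}}

(a) By \eqref{Lambda}, the coefficients in \eqref{mix} add up to one. For each $k\ge j$, some $G\in\mathcal G_k$ contains $F_j$, and Lemma~\ref{l2} gives $(\dim G)\eff_{F_j}(\xi_G)\ge1$. By concavity,
\[
\eff_{F_j}(\xi_e)\ge\frac1{\Lambda(e)}\sum_{k=j}^r(e_k-e_{k+1})=\frac{e_j}{\Lambda(e)}.
\]

(b) For each $j$, choose a path of $s_j$ edges from $S_j$ to $L_j$. Go through the edges of these paths in the order $j=1,\dots,r$, and keep an edge whenever the list of kept edges remains independent. Let $n_j$ be the number kept from the $j$th path. After the first $k$ paths, the kept edges form a maximal independent sublist of the edges seen so far. By Lemma~\ref{l3}, $n_1+\dots+n_k=\rho(J_k)$, and summation by parts gives
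\[
\sum_{j=1}^rn_je_j=\Lambda(e).
\]
Apply Theorem~\ref{t3} to the list $\mathcal I$ of all kept edges. For an edge $E$, we have $\eff_E=\eff_E^D$. If $E$ belongs to the $j$th path, then $\eff_E\ge\eff_{F_j}$ by Lemma~\ref{l1}. So in the resulting experiment, every design satisfies
\[
\Lambda(e)\min_{j:\,e_j>0}\frac{\eff_{F_j}(\xi)}{e_j}\le\sum_{j=1}^rn_j\eff_{F_j}(\xi)\le\sum_{E\in\mathcal I}\eff_E(\xi)\le1+\varepsilon.
\]

If $\Lambda(e)\le1$, then $e$ is guaranteed by (a). If $\Lambda(e)>1$, then (b) with $1+\varepsilon<\Lambda(e)$ shows that it is not. Finally, \eqref{value} is the case $e=(1,\dots,1)$. \qed

\subsection{Proof of Theorem \ref{t4}}

Let $e\ne0$ satisfy $\sum_je_j\le1$. Mix the designs $\xi_{F_j}$ in proportions $e_j/\sum_le_l$. By Lemmas~\ref{l1} and~\ref{l2}, the mixture has $\eff^D_{F_j}\ge e_j$ for all $j$. For an independent list, Theorem~\ref{t3} shows that no vector with a sum greater than one is guaranteed.

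If the list is not independent, choose $I$ with $s(I)>|\fr(I)|$, and let $G$ be its hull. In every experiment, Lemma~\ref{l2} gives $\eff^D_{F_j}(\xi_G)\ge s_j/|\fr(I)|$ for all $j\in I$. These bounds add up to more than one. \qed

\begin{thebibliography}{99}

\bibitem{AF1} Atkinson, A.C. and Fedorov, V.V. (1975). The design of experiments for discriminating between two rival models. \emph{Biometrika} \textbf{62} 57--70.

\bibitem{AF2} Atkinson, A.C. and Fedorov, V.V. (1975). Optimal design: Experiments for discriminating between several models. \emph{Biometrika} \textbf{62} 289--303.

\bibitem{Atwood} Atwood, C.L. (1969). Optimal and efficient designs of experiments. \emph{Ann. Math. Statist.} \textbf{40} 1570--1602.

\bibitem{BD} Braess, D. and Dette, H. (2013). Optimal discriminating designs for several competing regression models. \emph{Ann. Statist.} \textbf{41} 897--922.

\bibitem{DF} Dette, H. and Franke, T. (2001). Robust designs for polynomial regression by maximizing a minimum of $D$- and $D_1$-efficiencies. \emph{Ann. Statist.} \textbf{29} 1024--1049.

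\bibitem{DMS} Dette, H., Melas, V.B. and Shpilev, P. (2013). Robust $T$-optimal discriminating designs. \emph{Ann. Statist.} \textbf{41} 1693--1715.

\bibitem{DPSW} Dette, H., Pepelyshev, A., Shpilev, P. and Wong, W.K. (2010). Optimal designs for discriminating between dose-response models in toxicology studies. \emph{Bernoulli} \textbf{16} 1164--1176.

\bibitem{DR} Dette, H. and R\"oder, I. (1997). Optimal discrimination designs for multifactor experiments. \emph{Ann. Statist.} \textbf{25} 1161--1175.

\bibitem{Edmonds} Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications} 69--87. New York: Gordon and Breach.

\bibitem{EKR} Erd\H{o}s, P., Ko, C. and Rado, R. (1961). Intersection theorems for systems of finite sets. \emph{Quart. J. Math. Oxford} \textbf{12} 313--320.

\bibitem{Hall} Hall, P. (1935). On representatives of subsets. \emph{J. London Math. Soc.} \textbf{10} 26--30.

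\bibitem{Harman} Harman, R. (2027). Compound determinant criteria for optimal experimental design. Preprint, arXiv:2612.50308.

\bibitem{Kalai} Kalai, G. (2002). Algebraic shifting. \emph{Adv. Stud. Pure Math.} \textbf{33} 121--163.

\bibitem{KS} Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. New York: Wiley.

\bibitem{Kiefer} Kiefer, J. (1961). Optimum designs in regression problems, II. \emph{Ann. Math. Statist.} \textbf{32} 298--325.

\bibitem{Laman} Laman, G. (1970). On graphs and rigidity of plane skeletal structures. \emph{J. Engrg. Math.} \textbf{4} 331--340.

\bibitem{Lovasz77} Lov\'asz, L. (1977). Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys} 45--86. London: Academic Press.

\bibitem{Lovasz83} Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art} 235--257. Berlin: Springer.

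\bibitem{PR} Pukelsheim, F. and Rosenberger, J.L. (1993). Experimental designs for model discrimination. \emph{J. Amer. Statist. Assoc.} \textbf{88} 642--649.

\bibitem{Slob} Slob, W. (2002). Dose-response modeling of continuous endpoints. \emph{Toxicol. Sci.} \textbf{66} 298--312.

\end{thebibliography}

\end{document}
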